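# Predicting Q-Value Divergence in Offline RL Is Undecidable for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether offline Q-learning will diverge is often forecast from quantities measured during training, such as the Self-Excite Eigenvalue Measure (SEEM) of Yue et al. We prove that no forecast can be correct on every dataset. We study full-batch Q-value iteration with a two-layer ReLU network, in exact arithmetic and without a target network. For any rational discount factor in $(0,1)$ and any width, we compile a computer program into a finite offline dataset. If the program halts, training converges to a solution of the empirical Bellman equation. Otherwise every Q-value on the dataset tends to infinity. At width at least 17, this holds with probability at least $0.99$ over a standard random initialization. It holds both for infinitesimal learning rates and for clipped gradient steps with a small, polynomially decaying learning rate. Divergence is therefore undecidable, even with a single action. For infinitesimal learning rates and one special initialization we also prove the opposite reduction: the values can decay exponentially, with SEEM nonpositive, for longer than any computable bound, and then blow up.

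## 1 Introduction

Off-policy temporal difference (TD) learning can diverge [3, 22]. With linear features and a single action, the expected update is affine, so stability can be read from a matrix. Yue et al. [23] carried this idea over to neural networks in offline reinforcement learning (RL). They traced divergence to *self-excitation*, in which fitting a target raises that target even more. They proposed to detect it early through SEEM, the leading eigenvalue of a matrix built from the neural tangent kernel. Their analysis assumes a critical time after which the kernel has settled. Later work gives a related criterion for Adam [20] and empirical forecasts based on early value growth [7].

This leaves the underlying question open: ***can one tell, from the dataset and a finite amount of computation, whether Q-learning will diverge?***

**Can divergence be confirmed?** One might expect that sufficiently long self-excitation must end in a crash. One might also expect a random initialization to destroy any delicate counterexample. We show that both expectations fail. The growth of the network makes the randomness in its weights negligible, and the training dynamics can then execute an arbitrary program.

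**Can convergence be confirmed?** One might expect that a run is safe once its values and its SEEM have looked healthy for long enough. From a special initialization, this fails too.

All results concern full-batch training of both layers of a two-layer ReLU network, in exact arithmetic and without a target network.

- **Undecidability.** We reduce the halting problem to Q-value divergence by choosing only the dataset. The reduction works from generic initializations, for the gradient flow and for clipped steps with small decaying learning rates (Theorem 1).
- **Crashes without warning.** For the flow from one fixed initialization, we give a second reduction in which the values decay and SEEM stays nonpositive while the program runs. The values blow up if it halts (Theorem 2).
- **Limits of prediction.** In the setting of Theorem 1, every algorithmic alarm that catches all divergent runs also fires on some convergent runs. The peak values in Theorem 1 and the crash times in Theorem 2 have no computable bound (Corollary 3).

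## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\sigma(t)=\max(t,0)$. States are $s=(s_0,\dots,s_{16})\in\mathbb R^{17}$. The action set $\mathcal A\subset\mathbb R^{d_A}$ is any fixed compact set containing $0$, possibly $\{0\}$. The discount factor $\gamma\in(0,1)$ is any fixed rational number. A dataset is a finite list of transitions $(s_i,a_i,r_i,s_i')$ with rational entries.

The network has width $m$ and hidden biases. With $x=(1,s,a)$, it is
$$
f_\theta(x)=\sum_{j=1}^m v_j\,\sigma(w_j\cdot x),\qquad \theta=(w_j,v_j)_{j\le m}.
$$
This is the unnormalized two-layer model in Appendix D of [23].

**Q-value iteration.** The TD errors and the update direction are
$$
\delta_i=r_i+\gamma\max_{a\in\mathcal A}f_\theta(1,s_i',a)-f_\theta(1,s_i,a_i),\qquad 
\mathcal G(\theta)=\sum_i\delta_i\nabla_\theta f_\theta(1,s_i,a_i).
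$$
Fix a rational $\kappa\in(1/2,1]$. We consider the *flow* and the *clipped iteration*,
$$
\dot\theta=\mathcal G(\theta),\qquad\qquad 
\theta_{n+1}=\theta_n+\eta_n\frac{\mathcal G(\theta_n)}{\max(1,|\mathcal G(\theta_n)|)},\quad \eta_n=\eta\, n^{-\kappa}.
$$

A unit is *dead* if its preactivation is nonpositive on every training input. In the iteration we take $\sigma'(0)=0$, so a dead unit never moves again. In the flow we keep dead units frozen as well, and otherwise allow $\sigma'(0)\in[0,1]$. Solutions exist by the standard theory of differential inclusions, restarted whenever a unit dies. Our statements hold for every maximal solution.

Training *converges* if it continues forever and $\theta$ tends to a solution of the empirical Bellman equation. This means that in the limit the mean TD error vanishes at each state-action pair of the dataset. Training *diverges* if $f_\theta\to+\infty$ at each of these pairs.

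**SEEM.** Let $X$ be the training inputs, $X^*$ the greedy next inputs, and $G_\theta$ the Gram matrix of the gradients $\nabla_\theta f_\theta$. SEEM is the largest real part of an eigenvalue of $\gamma G_\theta(X^*,X)-G_\theta(X,X)$ [23].

**Initialization.** Let $e=(1,1,0,\dots,0)$ and $\pi_j=w_j\cdot e/\sqrt2$. Call unit $j$ *live* if initially $\pi_j>0$ and $\pi_j+v_j>0$. An initialization is *$\nu$-regular* if it has a live unit and, for all $j$,
$$
|w_j|,|v_j|\le 1/\nu,\qquad |\pi_j|\ge\nu,\qquad |\pi_j+v_j|\ge\nu .
$$

A random initialization is *standard* if its entries are independent and symmetric, and the hidden weights have densities. Biases and output weights may be zero. The usual Gaussian and uniform schemes are standard. Each unit is then live with probability at least $1/4$, so
$$
\lim_{\nu\downarrow0}\Pr(\nu\text{-regular})\ge 1-(3/4)^m. \tag{1}
$$

**Counter machines.** A two-counter machine $M$ has control states $0,\dots,H$, with $H\ge1$, and two nonnegative integer counters. One step reads the control state and tests each counter for zero. It then sets a new control state and changes each counter by at most one. The initial configuration is $(0,0,0)$. Configurations with control state $H$ are halting and remain fixed. Let $n_M\in\{1,2,\dots,\infty\}$ be the number of steps until $M$ halts. Whether $n_M<\infty$ is undecidable, and the non-halting machines are not recursively enumerable [19].

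## 3 Theoretical Analysis

### 3.1 Divergence from a Generic Initialization

**Theorem 1.** *Given a machine $M$, a width $m$ and a rational $\nu>0$, one can compute a dataset with the following property. Run the flow, or the clipped iteration with any $0<\eta\le\eta_0(\nu)$, from any $\nu$-regular initialization.*

1. *If $M$ halts, training converges. Along the way the Q-values on the dataset exceed $\exp(n_M)$.*
2. *If $M$ does not halt, training diverges. For the flow, this happens in finite time.*

The dataset is chosen before the initialization is drawn, and $\eta_0(\nu)>0$ does not depend on $M$. All proofs are in Appendix B.

### 3.2 Crashes without Warning

In Theorem 1 the program runs while the values grow. From a special initialization it can also run while they decay.

**Theorem 2.** *For every width there is a rational initialization $\theta_*$ with the following property. Given $M$, one can compute a dataset with zero rewards on which the flow from $\theta_*$ behaves as follows.*

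1. *For $0\le t\le n_M-1$, SEEM is nonpositive and the Q-values on the dataset lie in $[0,1000\exp(-t)]$.*
2. *If $M$ does not halt, training converges and $f_\theta\to0$.*
3. *If $M$ halts, training diverges in finite time.*

### 3.3 Limits of Prediction

**Corollary 3.** *Fix a width $m\ge17$ and a standard random initialization. Use the flow, or the clipped iteration with a fixed, sufficiently small $\eta$. Let $F$ be any computable function, and let $|D|$ be the bit length of a dataset $D$.*

1. *No algorithm halts on every dataset that diverges with probability at least $0.99$, and on no dataset that converges with probability at least $0.99$. In particular, no algorithm distinguishes the two cases.*
2. *On some dataset $D$, with probability at least $0.99$, the Q-values exceed $F(|D|)$ and training still converges.*

*For the flow from $\theta_*$:*

3. *No algorithm halts on every convergent dataset and on no divergent one.*
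4. *On some dataset $D$, SEEM is nonpositive and the Q-values are at most $1000\exp(-t)$ up to time $F(|D|)$, and training later diverges.*

### 3.4 Discussions

**What is ruled out.** The algorithms in Corollary 3 may simulate training, compute eigenvalues and run for any finite time. The corollary therefore covers every computable monitoring rule. It does not refute criteria that assume a settled kernel. It shows that they cannot be turned into a test that is correct on all datasets.

**The role of the network.** The results allow $\mathcal A=\{0\}$, so they do not rely on the maximum over actions. With one action and a frozen kernel, the flow is an affine differential equation. The undecidability comes from the movement of the features.

**Why randomness does not help.** During self-excitation the live units align, and the network acts like one unit. The random initialization leaves only a bounded additive error in the equation for that unit. The program is stored at a scale that grows exponentially in a suitable time variable. The relative errors therefore have a small integral over the entire run.

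## 4 Compiling a Vector Field into a Dataset

A *program* is a list $(\alpha_l,\ell_l)_{1\le l<N}$ of pairs of nonzero vectors in $\mathbb Q^{16}$. It represents the field $z\mapsto\sum_l\alpha_l\sigma(\ell_l\cdot z)$.

**Training inputs.** Let $e_k$ be the input direction of $s_k$, and let $0<\varepsilon\le1/40$ be rational. We use 17 training inputs, all with action $0$:
$$
x_0=e-\varepsilon\sum_{k=1}^{16}e_k,\qquad x_k=e+\varepsilon e_k\quad(1\le k\le16).
$$
They form a basis of $E=\operatorname{span}(e,e_1,\dots,e_{16})$. For $w=\sum_k\mu_kx_k\in E$, put
$$
\bar\mu=\sum_k\mu_k,\qquad z_k=\mu_k-\mu_0,\qquad\text{so that}\quad w=\bar\mu\, e+\varepsilon\sum_{k\ge1} z_ke_k .
$$
If $\mu\ge0$, then
$$
\|z\|\le\bar\mu,\qquad 1.99\,\bar\mu\le x_k\cdot w\le2.01\,\bar\mu,\qquad 2\bar\mu^2\le|w|^2\le2.01\,\bar\mu^2. \tag{2}
$$

**Transitions.** Define $d_l,x_k^*\in E$ by $d_l\cdot w=\ell_l\cdot z$ and $x_k^*\cdot w=\mu_k$. Lift $\alpha_l$ to a positive vector $\bar\alpha_l\in\mathbb Q^{17}$ by
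$$
\bar\alpha_{l,0}=2\|\alpha_l\|,\qquad \bar\alpha_{l,k}=\alpha_{l,k}+2\|\alpha_l\| .
$$
Every vector of $E$ is the orthogonal projection of exactly one input $(1,s,0)$. Indeed, the coefficient $t$ of $e$ is obtained with $s_0=2t-1$. We may therefore specify next states by their projections.

Given $r\in\mathbb Q^{17}$, include $N$ transitions from each $x_k$. Each has reward $r_k/N$, and their next states have projections
$$
\bar\alpha_{l,k}\,d_l/\gamma\quad(1\le l<N),\qquad\text{and}\qquad (Nx_k-x_k^*)/\gamma .
$$
Let $u_k$ be the sum of their TD errors. Then $\mathcal G=\sum_ku_k\nabla_\theta f_\theta(x_k)$, and the empirical Bellman equation is $u=0$.

**One unit.** Suppose that $f_\theta(x)=v\sigma(w\cdot x)$ with $v>0$, $w\in E$ and $\mu>0$. By (2), the unit is active on $x_k$ and on $Nx_k-x_k^*$. Hence
$$
u_k=r_k+v\Big(-\mu_k+\sum_l\bar\alpha_{l,k}\,\sigma(\ell_l\cdot z)\Big).
$$
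The flow gives $\dot\mu=vu$. In the time $\tau$ defined by $d\tau=v^2dt$,
$$
\mu'=-\mu+\sum_l\bar\alpha_l\,\sigma(\ell_l\cdot z)+r/v. \tag{3}
$$
Subtracting coordinate $0$ shows that $z$ follows the programmed field, with a damping term $-z$ and a forcing term from the rewards. The program enters the equation for $\bar\mu$ through
$$
\Omega(z)=\sum_{l,k}\bar\alpha_{l,k}\,\sigma(\ell_l\cdot z)\ge0 .
$$

## 5 Conclusion and Limitations

A finite dataset can make full-batch Q-value iteration execute any program in a randomly initialized two-layer ReLU network. A reliable predictor of divergence must therefore restrict the data, the architecture or the training rule.

Our datasets are worst-case constructions with distant next states and, in Theorem 1, large rewards. The results say nothing against the usefulness of SEEM on benchmarks. They assume exact arithmetic, and they do not cover minibatches, constant learning rates, Adam, target networks, normalization layers, an output bias or greater depth.

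Theorem 2 is proved only for the flow from $\theta_*$. From a random initialization, we do not settle whether crossing a *given finite threshold* is decidable.

## A Related Works

**Value divergence.** Divergent examples are known for linear features [3], smooth nonlinear approximators [22] and offline neural Q-learning [16]. Kernel or Jacobian conditions for stability appear in [2, 9, 11, 20, 23]. Positive guarantees use on-policy data [5], or normalization with weight decay [13]. To our knowledge, no earlier result shows that divergence of TD learning or Q-learning is undecidable.

**Computation in dynamical systems.** Recurrent networks with designed weights simulate Turing machines [18]. Undecidability is known for stability of saturated linear systems [4] and for blow-up of polynomial differential equations [14]. Among learning dynamics, online gradient descent can encode polynomial-space computation [8], SGD from a designed initialization can emulate efficient learning algorithms [1], and replicator dynamics is Turing complete [12]. Theorem 1 differs in that the architecture is a standard one, the weights are random, and one finite dataset sustains an unbounded computation.

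**Borrowed ideas.** Copying between two registers under a clock is due to Branicky [6], and versions robust to errors appear in [15]. Tao [21] organizes blow-up as a machine that reproduces itself across scales. The conservation law (7) and the resulting alignment of layers are standard [10, 17].

## B Proof of Main Theorems

All constants below can be computed from the data on which they depend. They come from sums of rational coefficients, Grönwall's inequality and one Lyapunov equation. None depends on the running time $n_M$. Differential inequalities hold almost everywhere.

### B.1 A Robust Simulation

**Lemma 1.** *From $M$ one can compute a field $V$ on $\mathbb R^{12}$, a finite sum of terms $\alpha\,\sigma(\ell\cdot(\zeta,1))$ with rational $\alpha,\ell$, with the following property. Suppose that*
$$
\dot\zeta=V(\zeta)+\mathrm{err}(t),\qquad \|\zeta(0)\|+\int_0^\infty\|\mathrm{err}\|\,dt\le\tfrac1{100}.
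$$
*Then $\zeta_1(t)\le H-\frac78$ for $t\le n_M-1$. If $M$ halts, then $\zeta_1(t)\ge H-\frac18$ for all large $t$.*

*Proof.* **The field.** Choose continuous piecewise linear functions of one variable, with finitely many pieces and rational data, as follows.

- The function $\mathrm{rd}$ takes values in $[0,H]$ and equals $i$ within $\frac14$ of each $i\in\{0,\dots,H\}$.
- The function $\mathrm{sg}$ takes values in $[0,1]$. It equals $0$ below $\frac14$ and $1$ above $\frac34$.

For $p\in\mathbb R^3$ put $I(p)=4\,\mathrm{rd}(p_1)+2\,\mathrm{sg}(p_2)+\mathrm{sg}(p_3)$. Near a configuration, $I$ identifies the instruction to execute. Choose a piecewise linear $J:\mathbb R\to[0,H]\times[-1,1]^2$ which, within $\frac14$ of each instruction number, equals the new control state and the two counter increments. With $\Pi p=(0,p_2,p_3)$, the configurations satisfy
$$
c_{k+1}=\Pi c_k+J(I(c_k)).
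$$

Define the gate $\Gamma(t,d)=\frac12[\sigma(t+d)-\sigma(t-d)]$, applied coordinatewise in $d$. It equals $\vartheta d$ for some $\vartheta\in[0,1]$. It is *closed* ($\vartheta=0$) if $t\le-|d|$, and *open* ($\vartheta=1$) if $t\ge|d|$.

Let $\mathrm{cl}$ denote clipping to $[-1,1]$, and let $\Theta=2H+17$. For $p,q,o\in\mathbb R^3$ and $\iota,\phi,\psi\in\mathbb R$, set
$$
\begin{aligned}
\dot\iota&=I(p)-\iota, & \dot q&=\Pi p+J(\iota)-q,\\
\dot o&=\Gamma(\phi-\Theta,\;q-o), & \dot p&=\Gamma(-\phi-\Theta,\;o-p),\\
\dot\phi&=\mathrm{cl}(\psi)+\tfrac12\mathrm{cl}(\phi), & \dot\psi&=-\mathrm{cl}(\phi)+\tfrac12\mathrm{cl}(\psi).
\end{aligned}
$$
In the coordinates $\zeta=(p,q,o,\iota,\phi,\psi-6\Theta)$, this field has the required form.

**The clock slows down.** Subtract from $(\phi,\psi)$ its initial error and its integrated error. The result $(\tilde\phi,\tilde\psi)$ starts at $(0,6\Theta)$ and stays within $0.01$ of $(\phi,\psi)$. It solves the clock equations with pointwise errors at most $0.015$, so both coordinates have speed at most $2$.

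Let $\Phi(t)=\int_0^t\mathrm{cl}$, and put
$$
\mathcal E=\Phi(\tilde\phi)+\Phi(\tilde\psi),\qquad R=|\tilde\phi|+|\tilde\psi|\ge\mathcal E .
$$
We have $\mathcal E(0)=6\Theta-\frac12$. Whenever $R\ge3$, using $t\,\mathrm{cl}(t)\ge|t|-\frac14$,
$$
\dot{\mathcal E}\ge\tfrac12-0.03\ge\tfrac14,\qquad 
\tilde\psi\dot{\tilde\phi}-\tilde\phi\dot{\tilde\psi}\ge0.485R-\tfrac12\ge R/4 .
$$
Thus both inequalities hold forever. The angular speed is at least $1/(4R)\ge1/(24\Theta+16t)$, which is not integrable. Hence $\tilde\phi$ vanishes at times $0=t_0<t_1<\cdots$, and has sign $(-1)^i$ on $(t_i,t_{i+1})$.

In each such interval there is a time when $\tilde\psi=0$, and then $|\tilde\phi|\ge\mathcal E(t_i)$. Around that time, $|\phi|\ge2\Theta$ on a window of length $\mathcal E(t_i)-2\Theta-1$. By induction $t_i\ge12i$, so $\mathcal E(t_i)\ge\mathcal E(0)+3i$. The $i$-th window therefore has length at least $3(\Theta+i)$.

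**One revolution executes one step.** We use the following estimate. If $\dot X=\vartheta(t)(X^\circ(t)-X)+\mathrm{err}$ with $\vartheta\ge0$, and $X^\circ$ stays in an interval $\mathcal I$, then
$$
\operatorname{dist}(X(t),\mathcal I)\le \exp\Big(-\int_0^t\vartheta\Big)\operatorname{dist}(X(0),\mathcal I)+\int_0^t|\mathrm{err}|. \tag{4}
$$

Let $\beta_k$ be the integral of $\|\mathrm{err}\|$ over $[t_{2k},t_{2k+2}]$, and let $\lambda_k=\Theta\exp(-\Theta-k)$. Define
$$
\epsilon_0=\|\zeta(0)\|,\qquad \epsilon_{k+1}=\epsilon_k+5\beta_k+3\lambda_k .
$$
Then $\epsilon_k\le\frac18$ for all $k$. Let $\mathcal B_k$ be the box of points whose first coordinate lies in $[0,H]$ and whose other coordinates are within $3$ of those of $c_k$. We claim that at time $t_{2k}$,
$$
\|p-c_k\|\le\epsilon_k,\qquad\|o-c_k\|\le\epsilon_k,\qquad\operatorname{dist}(q,\mathcal B_k)\le2 .
$$

This holds for $k=0$. Assume it for $k$, and argue for as long as $p,q,o$ remain within $H+8$ of $c_k$. Their differences are then at most $\Theta-1$. So the gate of $p$ is closed on $[t_{2k},t_{2k+1}]$, and the gate of $o$ is closed on $[t_{2k+1},t_{2k+2}]$. Each gate is open on the window in the other half.

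In the first half, $\|p-c_k\|\le\epsilon_k+\beta_k$, so $I(p)=I(c_k)$. Also $\iota\in[-1,4H+4]$ at all times, by (4). Split the window into three parts of length at least $\Theta+k$. By (4), the following bounds hold from the end of the first, second and third part respectively, until $t_{2k+1}$:
$$
|\iota-I(c_k)|\le\tfrac14,\qquad
\|q-c_{k+1}\|\le\epsilon_k+2\beta_k+\lambda_k,\qquad
\|o-c_{k+1}\|\le\epsilon_k+3\beta_k+2\lambda_k .
$$

In the second half, $o$ moves by at most $\beta_k$. Then (4) gives $\|p-c_{k+1}\|\le\epsilon_{k+1}$ at time $t_{2k+2}$. Throughout the revolution, each coordinate of $p$ is within $\epsilon_{k+1}$ of the interval between the corresponding coordinates of $c_k$ and $c_{k+1}$.

It follows that the target of $q$ stays in $\mathcal B_k$. So $q$ stays within $3$ of $\mathcal B_k$ and ends within $1$ of it, hence within $2$ of $\mathcal B_{k+1}$. Since $o$ only moves toward $q$, up to errors, all three registers stay within $H+6$ of $c_k$. The provisional bound $H+8$ is never reached, and the claim follows.

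The bound on $p$ during each revolution, together with $t_{2k}\ge k$, proves the lemma. ∎

### B.2 Growth and Shutdown

We now embed the simulation in a system that expands while $M$ runs and contracts after it halts. Write
$$
z=(\xi,y,Y,g,h)\in\mathbb R^{12}\times\mathbb R^4 .
$$
The simulation is stored in $\xi/y$. The variable $Y$ bounds the others, $g$ records halting, and $h$ switches the expansion off.

Let $V(\xi,y)$ be obtained from $V$ by replacing $(\zeta,1)$ with $(\xi,y)$. For a rational $\omega\in(0,1]$, write
$$
\big(2\xi+\omega V(\xi,y),\;2\sigma(y)\big)=\sum_l\alpha_l\,\sigma(\ell_l\cdot(\xi,y)),\qquad \|\ell_l\|_1\le\tfrac12 .
$$
Here linear terms are expanded by $t=\sigma(t)-\sigma(-t)$, and only the $\alpha_l$ depend on $\omega$. Fix a rational $K\ge2$ with $\sum_l\|\alpha_l\|\le K$ for all $\omega\le1$. Put
$$
\Psi=\sum_l\alpha_l\,\sigma(\ell_l\cdot(\xi,y)-h),\qquad 
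\chi=\frac{\xi_1-(H-\frac12)y}{4H},\qquad \Lambda=128H+20(K+7).
$$
Consider the system
$$
\begin{aligned}
(\xi,y)'&=-(\xi,y)+\Psi+(0,\rho),\\
Y'&=-Y+\tfrac12\sigma(Y)+K\sigma(Y-h)+\rho,\\
g'&=-g+\Lambda\big[\sigma(\chi-h)+\sigma(g-y)-\sigma(g-y-Y)\big],\\
h'&=-h+\Lambda\sigma(g-2y),\\
b'&=-b+\rho+\Omega(z)/B .
\end{aligned}\tag{5}
$$
The $\sigma$-terms in the first four lines form a program, and $\Omega$ is its function from Section 4. We call a term *switched* if its argument contains $-h$.

**Lemma 2.** *From $M$ one can compute positive rationals $\omega,B_0,c,C$ such that the following holds for all $B\ge B_0$. Let $(z,b)$ solve (5) on $[0,\infty)$ with an additive error at most $\omega$ in each coordinate. Assume $\|z(0)\|\le\omega$, $b(0)\le\omega$, $b>0$ and $0.9\le\rho b\le1.1$. Then*
$$
b(\tau)^2\ge \exp(-3\tau)\,b(0)^2+\tfrac12\big(1-\exp(-3\tau)\big), \tag{6}
$$
*and $y(\tau)\ge c\exp(\tau)$ for $1\le\tau\le n_M$.*

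*If $M$ halts, there is a finite $T_*\ge1$ with $\int_1^{T_*}d\tau/\|z\|\le C$. For $\tau\ge T_*$ we have $\|z\|,b\le C$, every switched argument is at most $-\frac12$, and every other argument is at least $\frac12$.*

*Proof.* Constants in this proof depend only on $M$. We choose $\omega$ small at the end.

**Step 1: bounds for all times.** We have
$$
(b^2)'\ge-2b^2+1.8-2\omega b\ge-3b^2+1.5,
$$
which gives (6). Thus $b\ge\frac23$ and $\rho\le2$ for $\tau\ge1$, while $\rho\le C\tau^{-1/2}$ on $(0,1]$. The equations also give $Y,h\ge-\omega$, then $g\ge-C\omega$, and
$$
Y'\ge-Y/2+\rho-\omega .
$$

Put $D=\|(\xi,y)\|-Y$. Since $\|\Psi\|\le K\sigma(\|(\xi,y)\|/2-h)$,
$$
D'\le-D+\tfrac K2\sigma(D-Y)+2\omega .
$$
Grönwall's inequality gives $D\le C_1\omega$ on $[0,1]$, with $C_1\ge2$.

Consider an initial interval on which $D\le2C_1\omega$. If a variable satisfies $X'\le-X+AY+C\omega$ with a constant $A\ge0$, then
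$$
(X-2AY)'\le-(X-2AY)+C\omega .
$$
Applying this to $g$ and then to $h$ gives $\|z\|\le CY+C\omega$. Hence $\Omega(z)/B\le Y/2+C\omega$ once $B_0$ is large. It follows that $(b-Y)'\le-(b-Y)+C\omega$, and so $b\le Y+C\omega$.

For $\tau\ge1$ this gives $Y\ge\frac12$. Then $D'\le-D+2\omega$, so $D\le C_1\omega$. The interval therefore extends forever. In particular, for $\tau\ge1$,
$$
Y\ge\tfrac12,\qquad\|(\xi,y)\|\le2Y,\qquad\|z\|\le CY,\qquad|Y'|\le(K+4)Y .
$$

**Step 2: the first unit of time.** Since $\rho\le C\tau^{-1/2}$, we have $Y\le C$ on $[0,1]$. Hence $b\le C$ and $\rho\ge c$ there. Note that
$$
y'=|y|+\rho+O(|h|+\omega).
$$
The right-hand sides for $(\xi,g,h)$ are Lipschitz in these variables. At $(\xi,g,h)=0$ they are $O(\omega+\sigma(-y))$. Thus $X=\|(\xi,g,h)\|+\sigma(-y)$ satisfies $X'\le CX+C\omega$, so $X\le C\omega$ on $[0,1]$. It follows that $y(1)\ge c$, after decreasing $c$.

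**Step 3: the simulation.** Let $T\in(1,\infty]$ be the first time after $1$ at which $g=2y$. On $[1,T)$ we have $h'=-h+O(\omega)$, so $|h|\le C\omega$. Therefore
$$
y'=y+\rho+O(\omega),\qquad \xi'=\xi+\omega V(\xi,y)+O(\omega),
$$
and $y\ge c\exp(\tau)$. The ratio $\zeta=\xi/y$ satisfies
$$
\|\zeta'-\omega V(\zeta)\|\le C\exp(-\tau)(\|\zeta\|+\omega),\qquad\|\zeta(1)\|\le C\omega .
$$
Since $\|V(\zeta)\|\le C(1+\|\zeta\|)$, Grönwall's inequality gives $\|\zeta\|\le C\omega\exp(\tau/2)$ for small $\omega$. The total error is then at most $C\omega\le\frac1{100}$. Lemma 1 applies in the time $\omega(\tau-1)$, after extending $\zeta$ past $T$ with zero error.

While $\zeta_1\le H-\frac78$, we have $\chi-h<0$. As long as also $g<y$, we have $g'=-g+O(\omega)$, so $g$ stays below $C\omega<y$. Hence $T\ge n_M$, which proves the bound on $y$. The bound $\|\zeta\|\le C\omega\exp(\tau/2)$ shows in the same way that $\exp(T/2)\ge c/\omega$. For small $\omega$ we therefore have $y(T)\ge4$ whenever $T$ is finite.

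Suppose that $M$ halts and $T=\infty$. For large $\tau$, Lemma 1 gives $\chi-h\ge y/(16H)$, and also $y'\le2y$. Then
$$
(g-2y)'\ge\big(\Lambda/(16H)-7\big)y\ge y,
$$
which contradicts $g<2y$. So $T$ is finite.

**Step 4: shutdown.** Whenever $\max(1,2y)\le g\le20Y$,
$$
\sigma(g-y)-\sigma(g-y-Y)=\min(g-y,Y)\ge g/20,
$$
and so $g'\ge(K+5)g$. This applies at $T$, where $8\le g\le4Y$. While $g$ increases, any contact $g=2y$ has $y\ge4$ and hence $y'\le2y$. So $g\ge2y$ persists.

Since $Y'\le(K+4)Y$, the ratio $g/Y$ grows exponentially until it reaches $20$, at a time $T_1$. The same inequalities prevent it from falling below $20$ again.

After $T_1$ we have $g-2y\ge16Y$. Whenever $-1\le h/Y\le20$,
$$
(h/Y)'\ge16\Lambda-21-20(K+4)\ge21 .
$$
Thus $g,h\ge20Y$ for all $\tau\ge T_1+1$. Every switched argument is then at most $-19Y$, and every other argument is at least $Y$.

From then on $Y'\le-Y/2+3$, so $Y'\le-Y/4$ whenever $Y\ge12$. Let $T_*$ be the first time from $T_1+1$ on with $Y\le12$. This inequality persists, so $\|z\|,b\le C$ afterwards.

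Finally, $1/\|z\|$ has bounded integral on each of four intervals:

- On $[1,T]$ we have $y\ge c\exp(\tau)$.
- On $[T,T_1]$ we have $g\ge8\exp(\tau-T)$.
- On $[T_1,T_1+1]$ we have $Y\ge\frac12$.
- On $[T_1+1,T_*)$ we have $Y\ge12\exp((T_*-\tau)/4)$. ∎

### B.3 Leaving the Initialization

For Theorem 1 we use the dataset of Section 4 with the program in (5). The rewards are
$$
r_k=1.4\,BS^2\Big(\frac{B-2}{17}+\mathbf 1\{z_k\text{ is }y\text{ or }Y\}\Big).
$$
The terms in parentheses sum to $B$. The integer $B\ge\max(B_0,19)$ depends only on $M$ and is fixed in B.4. The integer $S$ is chosen last and is large. From now on, constants and $o(1)$ terms refer to $S\to\infty$. They are uniform over $\nu$-regular initializations and over $\eta\le\eta_0$.

We treat both training rules together. Interpolate the iteration linearly, giving step $n$ the duration $\eta_n/\max(1,|\mathcal G(\theta_n)|)$. Then $\dot\theta=\mathcal G(\tilde\theta)$, where $\tilde\theta$ is the latest iterate and $|\tilde\theta-\theta|\le\eta$. For the flow put $\tilde\theta=\theta$ and $\eta=0$. A tilde now denotes evaluation at $\tilde\theta$. Under either rule, a bounded trajectory continues to $t=\infty$.

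The components of $w_j$ orthogonal to $E$ never change. Let $W$ have as rows the projections onto $E$ of the live $w_j$. Let $v$ be the vector of live output weights, and put $U=\sum_ku_kx_k$. While all live units have been active on all training inputs,
$$
\dot W=\tilde v\,\tilde U^\top,\qquad\dot v=\tilde W\tilde U,\qquad WW^\top-vv^\top=O(1). \tag{7}
$$
Indeed, the flow conserves the last matrix. In step $n$ of the iteration the first-order changes cancel, and what remains has operator norm at most $\eta_n^2$. These errors are summable.

**Lemma 3.** *From $\nu$ one can compute positive rationals $\varepsilon,\eta_0\le1/40$ such that, for large $S$, training reaches a time at which the following hold.*

1. *Every unit that is not live is dead, and its parameters are $O(1)$.*
2. *Every live unit has been active on all training inputs throughout.*
3. *We have $|v|=S^{3/4}$ and $v_j/|v|\ge c_0$ for a constant $c_0>0$. The $\mu$-coordinates of each row of $W$ are at least $-C$.*

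*Proof.* While $|\theta|=O(S^{3/4})$, we have $\tilde u_k=r_k+O(S^{3/2})>0$. The weights $\lambda_k=\tilde u_k/\sum_i\tilde u_i$ are then at least $1/20$. Put $\hat x_k=x_k/\sqrt2$, and use the time $\varsigma$ with $d\varsigma=\sqrt2\sum_k\tilde u_k\,dt$. Each unit obeys
$$
\frac{dw_j}{d\varsigma}=\tilde v_j\sum_k\lambda_k\sigma'(\tilde w_j\cdot\hat x_k)\,\hat x_k,\qquad
\frac{dv_j}{d\varsigma}=\sum_k\lambda_k\sigma(\tilde w_j\cdot\hat x_k).
$$

Define $\varsigma_0$ by $\sinh\varsigma_0=1+\nu^{-2}$. On $[0,\varsigma_0+1]$ the parameters of each unit are bounded in terms of $\nu$. Its preactivations $\tilde w_j\cdot\hat x_k$ differ from $\pi_j$ by at most $\beta=C_\nu(\varepsilon+\eta)$. Enlarge $C_\nu$ if needed. While the unit has been active on all training inputs, Grönwall's inequality then places $(\pi_j,v_j)$ within $\beta$ of
$$
\begin{aligned}
\pi_j^\circ&=\pi_j(0)\exp(-\varsigma)+(\pi_j(0)+v_j(0))\sinh\varsigma,\\
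v_j^\circ&=-\pi_j(0)\exp(-\varsigma)+(\pi_j(0)+v_j(0))\cosh\varsigma .
\end{aligned}
$$
Choose $\varepsilon,\eta_0$ so that $\beta\le\nu/1000$. There are three cases.

- If $\pi_j(0)\le-\nu$, the unit is dead from the start.
- Suppose $\pi_j(0)\ge\nu$ and $\pi_j(0)+v_j(0)\le-\nu$. Then $v_j^\circ\le-\nu$ and $\pi_j^\circ(\varsigma_0)\le-\nu$. The unit stops being fully active before $\varsigma_0$, at a time when $\pi_j\le\beta$. From then until it dies, $d\pi_j/d\varsigma\le-\nu/40$ and $dv_j/d\varsigma\le2\beta$, for as long as $\tilde v_j\le-\nu/2$. It must die before $\pi_j$ falls below $-\beta$. This takes time at most $80\beta/\nu<1$, during which $\tilde v_j\le-\nu/2$ remains true.
- If the unit is live, then $\pi_j^\circ\ge\nu$ and $v_j^\circ(\varsigma_0)\ge\nu$. It stays fully active. At $\varsigma_0$ its output weight and preactivations lie in $[\nu/2,C_\nu]$, both at $\theta$ and at $\tilde\theta$.

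After $\varsigma_0$, the vectors $(v_j,w_j\cdot\hat x_0,\dots,w_j\cdot\hat x_{16})$ of all live units obey the same linear evolution. Its coefficients are nonnegative, since $x_k\cdot x_l>0$. These vectors therefore increase, and coordinatewise comparisons between their multiples persist. This gives $v_j/|v|\ge c_0$. Each row of $W$ changes by a nonnegative combination of the $x_k$, which gives the bound on its coordinates.

By (7), $|\theta|\le C(1+|v|)$. Each live $v_j$ grows at a rate bounded below, so $|v|$ reaches $S^{3/4}$. For large $S$ this happens after $\varsigma_0+1$. ∎

### B.4 Proof of Theorem 1

Set $\tau=0$ at the time given by Lemma 3, and let $d\tau=|v|^2dt$. Put
$$
\hat v=v/|v|,\qquad w=W^\top\hat v,\qquad P=I-\hat v\hat v^\top,
$$
and let $\mu,\bar\mu,z$ be the coordinates of $w$. We argue on the maximal interval on which
$$
|v|\ge\tfrac12S^{3/4},\qquad\min_j\hat v_j\ge\tfrac12c_0,\qquad\min_k\mu_k\ge-S^{2/3}, \tag{8}
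$$
and all live units are active on all training inputs. We will improve each of these conditions.

**Step 1: reduction to one unit.** Multiply the last relation in (7) on both sides by $P$, and separately by $\hat v$. This gives
$$
W=\hat vw^\top+O(1),\qquad|w|^2=|v|^2+O(1).
$$
By (8), the negative part of $\mu$ is $o(|w|)$. So (2) holds up to factors $1+o(1)$. In particular,
$$
1.4\le|v|/\bar\mu\le1.42,\qquad\|z\|\le2\bar\mu,\qquad x_k\cdot w\ge1.9\bar\mu,\qquad(Nx_k-x_k^*)\cdot w\ge0.8\bar\mu. \tag{9}
$$

Let $x$ be a training input, or a next input with any action. Let $\bar x$ be its projection onto $E$. For live $j$ we have $w_j\cdot x=\hat v_j\,w\cdot\bar x+O(1)$. Therefore
$$
f_\theta(x)=|v|\big(\sigma(w\cdot\bar x)+O(1)\big). \tag{10}
$$
The same estimates hold at $\tilde\theta$. By (8) and (9), the live units are active on the training inputs with a margin of order at least $S^{3/4}$.

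Since $PW$ and $P\tilde W$ are $O(1)$, equation (7) gives
$$
\dot w=(\tilde v\cdot\hat v)\tilde U+W^\top P\tilde W\tilde U/|v|=|v|\tilde U+O(|\tilde U|).
$$
Also $|\tilde U|\le C(|v|^2+S^2)$. Inserting (10) into the calculation of Section 4, we obtain
$$
\mu'=-\mu+\sum_l\bar\alpha_l\,\sigma(\ell_l\cdot z)+r/|v|+O(1+S^2/|v|^2), \tag{11}
$$
$$
|\hat v'|=|P\tilde W\tilde U|/|v|^3\le C|\tilde U|/|v|^3\le C\big(1/|v|+S^2/|v|^3\big). \tag{12}
$$
The error in (11) is $O(S^{1/2})$.

Put $b=\bar\mu/(BS)$ and $\rho=1.4BS/|v|$. Then $(z/S,b)$ solves (5) with errors $O(S^{-1/2})$ and initial values $O(S^{-1/4})$. By (9), $0.9\le\rho b\le1.1$. So Lemma 2 applies for large $S$. If our interval is finite, we first extend $(z/S,b)$ beyond it with zero error and $\rho=1/b$. Put $T_*=\infty$ if $M$ does not halt.

**Step 2: control up to $T_*$.** Equation (11) gives $\mu_k'\ge-\mu_k-CS^{1/2}$, and $\mu_k(0)\ge-C$. So $\mu_k\ge-CS^{1/2}$. By (6), $b\ge b(0)$, and hence $|v|\ge0.98S^{3/4}$. This improves the first and third conditions in (8) at all times.

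On $[0,1]$, (6) gives $|v|^2\ge c(S^{3/2}+S^2\tau)$. By (12), $\hat v$ moves by $O(S^{-3/4})$ there.

For $\tau\ge1$ we have $|v|\ge cS$, so (9) and (12) give $|\hat v'|\le C/\|z\|$. By Lemma 2, the integral of this bound over $[1,T_*)$ is $O(1/S)$, whether or not $M$ halts.

**Step 3: control after $T_*$.** Suppose that $M$ halts and $\tau\ge T_*$. Then $|v|$ is of order $S$, and
$$
\|z\|/\bar\mu\le C_M/B,
$$
where $C_M$ depends only on $M$.

Each argument $\ell_l\cdot z$ now has a fixed sign and absolute value at least $S/2$. By (8) and (9), all live units therefore share one fixed activation pattern on all next inputs, for every action. Consequently
$$
u=L\,\mu(W^\top v)+r+\mathcal R(v),\qquad 
L\mu=-\mu+\sum_{l\text{ not switched}}\bar\alpha_l\,\big(\ell_l\cdot z(\mu)\big).
$$
Here $\mu(\cdot)$ denotes coordinates in the basis $(x_k)$. The term $\mathcal R$ collects the dead units, the frozen components orthogonal to $E$, and the maxima over actions. It is Lipschitz with constant $O(1)$.

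By (7),
$$
\frac d{dt}(W^\top v)=\big(|v|^2I+ww^\top+O(S)\big)\tilde U,\qquad|\dot v|\le CS|\tilde U| .
$$
Now $w\cdot U=2\bar\mu\sum_ku_k+\varepsilon^2z(\mu)\cdot z(u)$, and $\mu/\bar\mu=\mathbf 1/17+O(C_M/B)$. In $\mu$-coordinates, the map $ww^\top/|v|^2$ thus differs from $\mathbf 1\mathbf 1^\top/17$ by at most $C_M'/B+o(1)$. It follows that
$$
|u'-L_0\tilde u|\le\big(C_M''/B+o(1)\big)|\tilde u|,\qquad L_0=L\,(I+\mathbf 1\mathbf 1^\top/17). \tag{13}
$$
The matrix $L_0$ and the constants $C_M',C_M''$ depend only on $M$.

We have $L_0\mathbf 1=-2\cdot\mathbf 1$. On the quotient by $\mathbf 1$, which has coordinates $z$, the matrix acts as
$$
(\xi,y,Y,g,h)\mapsto\big(-\xi,\,-y,\,-Y/2,\,-g+\Lambda Y,\,-h+\Lambda(g-2y)\big).
$$
All its eigenvalues are therefore negative. Solving $L_0^\top Z+ZL_0=-I$ gives a computable $\varrho>0$ such that $|u'-L_0u|\le\varrho|u|$ implies exponential decay of $u$, with computable constants. We now fix $B$ so that $C_M''/B\le\varrho/8$.

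For the flow, (13) gives this decay as soon as $S$ is large. For the iteration, step $n$ lasts at most $C\eta_nS^2$ in the time $\tau$. So $|u-\tilde u|\le C\eta_nS^2|\tilde u|$, and the decay holds once $\eta_n\le c/S^2$. In either case $|u|=O(S^2)$ when the decay begins, so afterwards
$$
\int|\tilde U|\,d\tau=O(S^2).
$$
By (12), $\hat v$ moves by $O(1/S)$ during the decay.

It remains to account for the steps after $T_*$ with $\eta_n>c/S^2$. In step $n$, the matrix $W$ moves by at most $\eta_n$, so $\int|\tilde U|\,dt\le C\eta_n/S$. Hence $\hat v$ moves by at most $C\eta_n/S^2$. The total is
$$
\frac C{S^2}\sum_{n:\ \eta_n>c/S^2}\eta_n\le CS^{2(1-\kappa)/\kappa-2}\log S=o(1),
$$
because $\kappa>\frac12$. Thus $\hat v$ moves by $o(1)$ over the whole run, which improves the remaining condition in (8).

**Step 4: conclusion.** For large $S$, the conditions (8) hold throughout training. Moreover $\tau\to\infty$. Otherwise (11) would keep $\theta$ bounded, so that $t\to\infty$ and $\tau=\int|v|^2dt=\infty$.

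By (9) and (10), $f_\theta(x_k)\ge\bar\mu^2$. By Lemma 2, for $1\le\tau\le n_M$ and large $S$,
$$
\bar\mu\ge\tfrac12\|z\|\ge\tfrac12cS\exp(\tau)\ge\exp(\tau).
$$

If $M$ does not halt, all the values $f_\theta(x_k)$ tend to infinity. The flow lasts for the time $\int d\tau/|v|^2$ after Lemma 3, which is finite.

If $M$ halts, the values exceed $\exp(n_M)$ at $\tau=n_M$. By Step 3, $u\to0$ and $|\theta'|\le C|\tilde U|/S$ is integrable. So $\theta$ converges to a point at which $u=0$. ∎

### B.5 Proof of Theorem 2

Take $\varepsilon=1/40$ and $r=0$. Choose the program for which (3) gives
$$
\xi'=-\xi+\omega V(\xi,y),\qquad y'=-y,\qquad 
g'=-g+\sigma\big(\xi_1-(H-\tfrac12)y\big)+2\sigma(g-y).
$$
The coordinates $Y,h$ are unused. The rational $\omega\le1/700$ is chosen small in terms of $M$.

In $\theta_*$, every unit except the first is zero. The first has $v=26$ and $w\in E$, with $\mu_k=2$ at the index of $y$ and $\mu_k=1$ elsewhere. Thus $\bar\mu=18$, $y=1$, and the other coordinates of $z$ vanish.

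Equation (3) preserves $\mu>0$, so it holds exactly for the whole run. The quantity $v^2-|w|^2\in(27,28)$ is conserved. We have $y=\exp(-\tau)$, and the ratios $\zeta=\xi/y$ and $\hat g=g/y$ satisfy
$$
\zeta'=\omega V(\zeta),\qquad\hat g'=\sigma(\zeta_1-H+\tfrac12)+2\sigma(\hat g-1).
$$

**Decay.** By Lemma 1, while $\omega\tau\le n_M-1$ we have $g=0$, and both arguments in its equation are negative. All other program coefficients are $O(\omega)$. By (2), $\bar\mu'\le-\bar\mu+C\omega\bar\mu\le-\bar\mu/2$. Hence $27\le v^2\le700$, and this period includes all $t\le n_M-1$. During it,
$$
0\le f_\theta(x_k)\le\sqrt{700}\cdot2.01\cdot18\exp(-\tau/2)\le1000\exp(-t).
$$
If $M$ does not halt, then $w\to0$ and $v$ converges. So $f_\theta\to0$ and $u\to0$.

**SEEM.** The zero units have zero gradients. For the first unit, $\nabla f_\theta(x)=\sigma'(w\cdot x)\,\mathcal Tx$, where $\mathcal Tx=(vx,\,w\cdot x)$. Let $x_{(i)}$ and $x'_{(i)}$ be the training input and a greedy next input of transition $i$. By cyclic permutation of factors, the nonzero eigenvalues of the SEEM matrix are those of $\mathcal L\mathcal K$, where
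$$
\mathcal L=\sum_ix_{(i)}\big(\gamma\sigma'(w\cdot x'_{(i)})\,x'_{(i)}-x_{(i)}\big)^\top,\qquad 
\mathcal K=\mathcal T^\top\mathcal T=v^2I+ww^\top .
$$
The range of $\mathcal L$ lies in $E$, and $\mathcal K$ preserves $E$. So we may restrict both to $E$.

During the period above, $\mathcal L|_E=-I+O(\omega)$, for any choices of $\sigma'(0)\in[0,1]$. Its symmetric part is negative definite for small $\omega$. The same is then true of $\mathcal K^{1/2}\mathcal L\mathcal K^{1/2}$, which is similar to $\mathcal L\mathcal K$. Thus SEEM is nonpositive.

**Blow-up.** If $M$ halts, Lemma 1 gives $\hat g'\ge\frac38+2\sigma(\hat g-1)$ for large $\tau$. So $\hat g$ eventually exceeds a positive multiple of $\exp(2\tau)$, and $g$ exceeds a positive multiple of $\exp(\tau)$. By (2), $v\ge\bar\mu\ge g$ and $f_\theta(x_k)\ge\bar\mu^2\to\infty$. The total time $\int d\tau/v^2$ is finite. ∎

### B.6 Proof of Corollary 3

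Since $(3/4)^{17}<0.01$, equation (1) gives a rational $\nu$ for which the initialization is $\nu$-regular with probability at least $0.99$. Fix it, and fix $\eta\le\eta_0(\nu)$.

An algorithm as in part 1, composed with the construction of Theorem 1, would halt exactly on the non-halting machines. So would an algorithm as in part 3, composed with the construction of Theorem 2. Neither algorithm can exist.

Let $D_M$ be the dataset from either theorem. If $n_M\le F(|D_M|)+1$ held for every halting $M$, we could decide halting by running $M$ for that many steps. Some halting machine therefore violates this bound. Part 1 of Theorem 1 now gives part 2, and parts 1 and 3 of Theorem 2 give part 4. ∎
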